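# A modified Mann scheme that converges almost everywhere for a sequence of nonexpansive mappings and a monotone mapping in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modifications of Mann's iteration turn weak convergence into strong convergence without further assumptions on the mappings. We show that in $L^2$ one more modification gives convergence almost everywhere. No order preservation and no $L^\infty$ estimate is assumed. The anchor of the iteration is moved by a small hysteresis term, computed pointwise from the earlier iterates. Given a sequence of nonexpansive self-mappings of a closed convex set and an inverse strongly monotone mapping with a common solution, the resulting explicit scheme converges to a common solution strongly and almost everywhere. Its pointwise $q$-variation is bounded in $L^2$ for every $q>2$. A hybrid version does the same for continuous monotone mappings. The limit can be placed arbitrarily close to the solution nearest to the starting point, but exact selection is impossible: on $L^2[0,1]$, no deterministic method using only values of the mapping converges almost everywhere to the minimum norm fixed point of every nonexpansive mapping that has a fixed point. Nor can such a method, if it always converges weakly to a fixed point, satisfy the variation bound with $q<2$.

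**Keywords:** Nonexpansive mapping, monotone mapping, almost everywhere convergence, $q$-variation, hysteresis.

**MSC(2020):** Primary: 47H09; Secondary: 47J26, 47H25, 47J40.

## 1. Introduction

Throughout, $(\Omega,\mu)$ is a measure space and $E$ is a real separable Hilbert space, with norm $|\cdot|$ and inner product $a\cdot b$. We work in $H=L^2(\Omega,\mu;E)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, and $C$ denotes a nonempty closed convex subset of $H$. The metric projection $P_Cx$ is the point of $C$ determined by

$$\langle x-P_Cx,\ z-P_Cx\rangle\le0,\qquad z\in C.\tag{1.1}$$

We call $S$ *nonexpansive* when $\|Sx-Sy\|\le\|x-y\|$ on its domain, and write $Fix(S)$ for its fixed point set. For $A:C\to H$, put

$$VI(C,A)=\{x\in C:\langle Ax,z-x\rangle\ge0\ \text{ for all }z\in C\}.$$

The mapping $A$ is *monotone* when $\langle Ax-Ay,x-y\rangle\ge0$. It is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, when this product is at least $\alpha\|Ax-Ay\|^2$. In the latter case, for $0<\lambda<2\alpha$, the mapping $P_C(I-\lambda A)$ is nonexpansive with fixed point set $VI(C,A)$. Moreover, if $p\in VI(C,A)$, $x\in C$ and $z=P_C(x-\lambda Ax)$, then

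$$\|z-p\|^2\le\|x-p\|^2-\lambda(2\alpha-\lambda)\|Ax-Ap\|^2-\|x-z-\lambda(Ax-Ap)\|^2.\tag{1.2}$$

The *$q$-variation* of a sequence $\{x_n\}$ in $E$ is

$$V_q=\sup_{n_0<\dots<n_m}\Big(\sum_{i=1}^m|x_{n_i}-x_{n_{i-1}}|^q\Big)^{1/q}.$$

For a sequence in $H$ it is taken at each point of $\Omega$, and so is a function on $\Omega$. It dominates $\sup_n|x_n-x_1|$, and the sequence converges wherever it is finite. The letter $K$ denotes absolute constants, and $K_q$ denotes constants depending only on $q$.

Mann's iteration [17] dates from 1953. For nonexpansive mappings it may converge weakly without converging strongly [9]. Halpern [10] and Wittmann [24] obtained strong convergence by drawing the iterates toward a fixed *anchor*. Haugazeau [11] did so by projecting the anchor onto half-spaces; see also [4, 19]. In 2009, Yao, Liou and Marino [25] anchored Mann's iteration at the origin. In 2014, Bagherboum and Razani [3] extended that scheme to a sequence of nonexpansive mappings $S_n$ and an inverse strongly monotone mapping $A$:

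$$y_n=P_C[(1-\lambda_n)(I-\lambda A)x_n],\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nS_ny_n.\tag{1.3}$$

Here $\lambda_n\to0$, $\sum\lambda_n=\infty$, and $\alpha_n$ stays away from $0$ and $1$. Under compatibility conditions on $\{S_n\}$, they obtained strong convergence to the common solution of minimum norm.

All these modifications improve the mode of convergence while keeping the mappings general. When the unknown is a function, such as a decision depending on a random scenario, one also wants the computed values to converge at almost every point. Strong convergence does not ensure this, and (1.3) can diverge almost everywhere even when the solution is unique (Example 4.1).

Earlier pointwise results restrict the mapping. Akcoglu's ergodic theorem [2] concerns positive linear contractions. Wittmann [23] and Lin and Wittmann [15] treated recursively defined averages of certain order preserving mappings of $L^1$. Krengel [12] showed that the Cesàro means of an order preserving mapping can fail to converge almost everywhere even if it is nonexpansive in every $L^p$. We know of no earlier method that converges almost everywhere for all nonexpansive mappings of $L^2$ with a fixed point.

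In this paper we construct such a method by letting the anchor move. For any sequence of nonexpansive self-mappings of $C$ and any inverse strongly monotone mapping with a common solution, it converges strongly and almost everywhere (Theorem 2.3). It also satisfies, for every $q>2$, a variation inequality of the kind proved by Lépingle [13] for martingales and by Bourgain [5] for ergodic averages. A hybrid version covers continuous monotone mappings (Theorems 2.4 and 3.1). The price is that the limit is only close to the nearest solution. Theorem 4.3 shows that, on $L^2[0,1]$, every deterministic method based on values of the mapping must pay this price.

Several ingredients are borrowed. The anchor is a sum of *stop operators*, whose energy inequality is classical in the theory of hysteresis [6]. Thresholds proportional to the running oscillation appear in Zorin-Kranich's proof of Lépingle's inequality [26]. We were also guided by the correspondence between martingale inequalities and deterministic strategies [1, 21]. The quadratic weights in the proof of Theorem 2.3 follow the analysis of Halpern's iteration in [14], the weighted series of mappings is Bruck's [7], and Section 4 uses a resisting oracle in the sense of [20].

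We shall need three classical results.

**Lemma 1.1.** (Menshov [18]) *There are an orthonormal sequence $\{e_k\}$ in $L^2[0,1]$ and real numbers $c_k$ with $\sum c_k^2<\infty$ such that $\sum c_ke_k$ diverges almost everywhere.*

**Lemma 1.2.** (Kirszbraun, Valentine [22]) *A nonexpansive mapping from a subset of a Hilbert space into that space extends to a nonexpansive mapping of the whole space.*

**Lemma 1.3.** (Lyapunov [16]) *For $g_1,\dots,g_N\in L^1[0,1]$ there is a measurable $\sigma:[0,1]\to\{-1,1\}$ with $\int\sigma g_k=0$ for all $k$.*

## 2. Iterative scheme and almost everywhere convergence

We first define the moving anchor. Let $\Pi_\rho$ be the projection of $E$ onto the closed ball of radius $\rho\ge0$ about the origin. Given a sequence $\{x_n\}_{n\ge1}$ in $E$, put

$$d_n=x_{n+1}-x_n,\qquad R_n=\max_{k\le n}|x_k-x_1|.$$

For $j\ge2$, let $\rho_{n,j}=2^{-j}R_n$ if $n\ge2^{j-1}$, and $\rho_{n,j}=0$ otherwise. Define

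$$s_{1,j}=0,\qquad s_{n+1,j}=\Pi_{\rho_{n+1,j}}(s_{n,j}+d_n),\qquad h_n=\sum_{j\ge2}\frac{s_{n,j}}{j(j-1)}.\tag{2.1}$$

Thus $s_{n,j}$ records the recent displacement of the sequence, cut off at the scale $2^{-j}R_n$. The sum has at most $\log_2n$ nonzero terms and depends only on $x_1,\dots,x_n$. Set $h_0=d_0=0$.

For a sequence in $H$, we apply (2.1) at each point of $\Omega$. We fix $0<\varepsilon\le1/8$ and take as anchor

$$u_n=x_1+\varepsilon h_n,\qquad n\ge0.\tag{2.2}$$

The first lemma says that oscillation of the sequence forces $\sum h_{n+1}\cdot d_n$ to be large.

**Lemma 2.1.** *Let $\{x_n\}$ be any sequence in $E$. Put $v_{n,j}=x_n-s_{n,j}$ and*

$$D_{N,j}=\sum_{n=1}^{N-1}\rho_{n+1,j}|v_{n+1,j}-v_{n,j}|,\qquad D_N=\sum_{j\ge2}\frac{D_{N,j}}{j(j-1)},\qquad D_\infty=\sup_ND_N.$$

*Then:*

1. *$|h_n|\le R_n/4$ and $|h_{n+1}-h_n|\le|d_n|$;*
2. *$D_N\le\sum_{n=1}^{N-1}h_{n+1}\cdot d_n$;*
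3. *$R_N^2\le128D_N$;*
4. *$V_q^2\le K_qD_\infty$ for every $q>2$;*
5. *if $D_\infty<\infty$, both $\{x_n\}$ and $\{h_n\}$ converge.*

*Proof.* (1) We have $|s_{n,j}|\le\rho_{n,j}\le2^{-j}R_n$, and $\rho_{n,j}$ is nondecreasing in $n$. Hence $\Pi_{\rho_{n+1,j}}$ fixes $s_{n,j}$, which gives $|s_{n+1,j}-s_{n,j}|\le|d_n|$. The weights in (2.1) sum to $1$, so (1) follows.

(2) Omit the index $j$. The vector $v_{n+1}-v_n=s_n+d_n-s_{n+1}$ is the part removed by the projection. Therefore $s_{n+1}\cdot(v_{n+1}-v_n)=\rho_{n+1}|v_{n+1}-v_n|$, and

$$s_{n+1}\cdot d_n\ge\tfrac12\big(|s_{n+1}|^2-|s_n|^2\big)+\rho_{n+1}|v_{n+1}-v_n|.$$

Sum over $n$, use $s_1=0$, and take the weighted sum over $j$.

(3) Suppose $R=R_N>0$. Choose $l\le N$ with $|x_l-x_1|=R$, and let $k$ be the largest index with $R_k<R/2$. Then $k<l$ and

$$|v_{l,2}-v_{k,2}|\ge R-\tfrac R2-\tfrac R4-\tfrac R8=\tfrac R8.$$

Also $\rho_{n+1,2}\ge R/8$ for $n\ge k$. Thus $2D_N\ge D_{N,2}\ge R^2/64$.

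(4) Fix $n_0<\dots<n_m=N$ and put $R=R_N$. For each pair $(k,l)=(n_{i-1},n_i)$, write $\delta=|x_l-x_k|$, so that $\delta\le2R_l$. Discard the pairs with $\delta=0$.

Along the pairs with $R_k<R_l/2$, the value $R_l$ at least doubles each time. These pairs contribute at most $2(2R)^q$ to $\sum\delta^q$.

Assign every other pair to the class $j\ge2$ for which

$$2^{2-j}R_l<\delta\le2^{3-j}R_l.$$

For such a pair, $|v_{l,j}-v_{k,j}|\ge\delta-2^{1-j}R_l\ge\delta/2$. If $k\ge2^{j-1}$, we also have $\rho_{n+1,j}\ge2^{-j-1}R_l\ge\delta/16$ for $n\ge k$, and hence

$$\delta^2\le32\sum_{n=k}^{l-1}\rho_{n+1,j}|v_{n+1,j}-v_{n,j}|.$$

Fewer than $2^{j-1}$ pairs have $k<2^{j-1}$, and each of those in class $j$ has $\delta^2\le2^{6-2j}R^2$. By (3),

$$\sum_{\text{class }j}\delta^2\le32D_{N,j}+8R^2\le288j^2D_N.$$

Consequently,

$$\sum\delta^q\le2(2R)^q+288D_N\sum_{j\ge2}j^2(2^{3-j}R)^{q-2}\le K_qD_N^{q/2},$$

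where we used (3) and $q>2$.

(5) By (3) and (4), $R_\infty=\sup R_n$ is finite and $\{x_n\}$ converges. If $R_\infty=0$, then $h_n=0$. Otherwise, for each $j$, the numbers $\rho_{n,j}$ are eventually bounded away from zero. Since $D_{N,j}$ is bounded in $N$, the sequence $\{v_{n,j}\}_n$ converges, and so does $\{s_{n,j}\}_n$. As $|s_{n,j}|\le R_\infty$, dominated convergence in $j$ shows that $\{h_n\}$ converges. $\square$

The next lemma reduces pointwise convergence to an estimate involving only the inner product of $H$.

**Lemma 2.2.** *Let $\{x_n\}\subset H$ have the anchors (2.2). Let $p\in H$ and $r=\|x_1-p\|$, and assume that*

$$\|x_{n+1}-p\|\le\max_{1\le k\le n}\|u_k-p\|,\qquad n\ge1.\tag{2.3}$$

*Put*

$$G_N=\varepsilon\int D_N\,d\mu,\qquad M_N=\sum_{n=1}^{N-1}\langle u_{n-1}-x_n,d_n\rangle.$$

*Then $G_N$ is finite and nondecreasing, and*

$$\|u_N-x_1\|^2\le8\varepsilon G_N,\qquad\|x_N-p\|\le r+\sqrt{G_N},\tag{2.4}$$

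$$G_N+\sum_{n=1}^{N-1}\|d_n\|^2\le24r^2+4M_N.\tag{2.5}$$

*If $G=\sup_NG_N<\infty$, then $\{x_n\}$ and $\{u_n\}$ converge strongly and almost everywhere, and $\|V_q\|\le K_q\sqrt{G/\varepsilon}$ for every $q>2$.*

*Proof.* Monotonicity is clear, and finiteness follows from Lemma 2.1(2). For $k\le N$, parts (1) and (3) of that lemma give

$$\|u_k-x_1\|^2\le\varepsilon^2\|R_N\|^2/16\le8\varepsilon G_N\le G_N.$$

Together with (2.3), this proves (2.4). It also gives

$$\|x_N-x_1\|^2\le\big(2r+\sqrt{G_N}\big)^2\le12r^2+\tfrac32G_N.\tag{2.6}$$

On the other hand,

$$\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2=\|d_n\|^2+2\varepsilon\langle h_{n-1},d_n\rangle-2\langle u_{n-1}-x_n,d_n\rangle.$$

Since $\|h_{n+1}-h_{n-1}\|\le\|d_n\|+\|d_{n-1}\|$, Lemma 2.1(2) yields

$$\sum_{n=1}^{N-1}\langle h_{n-1},d_n\rangle\ge\int D_N\,d\mu-2\sum_{n=1}^{N-1}\|d_n\|^2.$$

Therefore

$$\|x_N-x_1\|^2\ge(1-4\varepsilon)\sum_{n=1}^{N-1}\|d_n\|^2+2G_N-2M_N.$$

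Comparing this with (2.6) proves (2.5).

If $G<\infty$, monotone convergence gives $\int D_\infty\,d\mu=G/\varepsilon$. Parts (4) and (5) of Lemma 2.1 give the variation bound and convergence almost everywhere. Both $|x_n-x_1|$ and $|u_n-x_1|$ are dominated by $\sqrt{128D_\infty}\in L^2(\mu)$, so the convergence is also strong. $\square$

We can now prove the main result. It needs no relation among the mappings other than a common solution.

**Theorem 2.3.** *Let $C$ be a nonempty closed convex subset of $H=L^2(\Omega,\mu;E)$. Let $\{S_k\}$ be a sequence of nonexpansive self-mappings of $C$, and let $A:C\to H$ be $\alpha$-inverse strongly monotone. Assume that*

$$F=\bigcap_{k=1}^\infty Fix(S_k)\cap VI(C,A)\ne\emptyset.$$

*Take $0<\lambda<2\alpha$, $0<\beta\le1$ and $0<\varepsilon\le1/8$, and put*

$$\lambda_n=\frac4{n+4},\qquad W_n=2^{-n}I+\sum_{k=1}^n2^{-k}S_k.$$

*Starting from $x_1\in C$, with $u_n$ given by (2.1)–(2.2), define*

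$$\begin{cases}y_n=(1-\beta)x_n+\beta W_nP_C(I-\lambda A)x_n,\\[2pt] x_{n+1}=P_C[(1-\lambda_n)y_n+\lambda_nu_n].\end{cases}\tag{2.7}$$

*Let $r=\operatorname{dist}(x_1,F)$. Then:*

1. *$\{x_n\}$ converges strongly and almost everywhere to a point $\omega\in F$;*
2. *$\|V_q\|\le K_q\,r/\sqrt\varepsilon$ for every $q>2$;*
3. *$\|\omega-P_Fx_1\|\le K\sqrt\varepsilon\,r$;*
4. *$\|x_n-y_n\|\le Kr/n$ for every $n$.*

*Proof.* The set $F$ is closed and convex. Let $p=P_Fx_1$, and write $y_n=T_nx_n$. Each $T_n$ is a nonexpansive self-mapping of $C$ that fixes every point of $F$. Hence

$$\|x_{n+1}-p\|\le(1-\lambda_n)\|x_n-p\|+\lambda_n\|u_n-p\|,$$

and (2.3) follows by induction, since $u_1=x_1$.

First, we estimate $M_N$. Put $b_n=\|d_n\|$. Because $W_n-W_{n-1}=2^{-n}(S_n-I)$, for $n\ge2$ we have

$$\|y_n-y_{n-1}\|\le b_{n-1}+\delta_n,\qquad\text{where }\delta_n=2^{1-n}\|x_{n-1}-p\|.$$

Also $\|u_n-u_{n-1}\|\le b_{n-1}/8$. Apply (1.1) to the projection defining $x_{n+1}$ with $z=x_n$, and to the one defining $x_n$ with $z=x_{n+1}$. After division by $1-\lambda_n$ and $1-\lambda_{n-1}$, respectively, we get

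$$\Big\langle y_n-x_{n+1}+\frac4n(u_n-x_{n+1}),d_n\Big\rangle\ge0\ge\Big\langle y_{n-1}-x_n+\frac4{n-1}(u_{n-1}-x_n),d_n\Big\rangle.$$

Subtracting gives

$$\frac4{n(n-1)}\langle u_{n-1}-x_n,d_n\rangle\le\langle y_n-y_{n-1},d_n\rangle+\frac4n\langle u_n-u_{n-1},d_n\rangle-\Big(1+\frac4n\Big)b_n^2.$$

It follows that

$$4\langle u_{n-1}-x_n,d_n\rangle\le(n-1)\big(n+\tfrac12\big)b_{n-1}b_n-(n-1)(n+4)b_n^2+n^2\delta_nb_n.$$

Let $a_n=\frac12n(n+\frac32)$. The first term on the right is at most $a_{n-1}(b_{n-1}^2+b_n^2)$, and the last is at most $\frac n8b_n^2+2n^3\delta_n^2$. For $n\ge2$,

$$a_{n-1}+a_n+\tfrac n8=n^2+\tfrac58n-\tfrac14\le(n-1)(n+4).$$

Thus

$$4\langle u_{n-1}-x_n,d_n\rangle\le a_{n-1}b_{n-1}^2-a_nb_n^2+2n^3\delta_n^2,\qquad n\ge2.\tag{2.8}$$

The term of $M_N$ with $n=1$ vanishes. Moreover $b_1\le\|y_1-x_1\|/5\le2r/5$, so $a_1b_1^2\le r^2$. By (2.4), $\delta_n^2\le8\cdot4^{-n}(r^2+G_n)$. Summing (2.8) and using (2.5), we obtain, for $N\ge2$,

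$$G_N+a_{N-1}b_{N-1}^2\le25r^2+16\sum_{n=2}^{N-1}n^34^{-n}(r^2+G_n).\tag{2.9}$$

Induction on $N$ gives

$$r^2+G_N\le26r^2\prod_{n=2}^{N-1}(1+16n^34^{-n})\le Kr^2.$$

Lemma 2.2 now proves (2). It also shows that $x_n\to\omega\in C$ and $u_n\to u$, strongly and almost everywhere, with $\|u-x_1\|\le K\sqrt\varepsilon\,r$.

Returning to (2.9), we get $b_n\le Kr/n$. Since $y_n\in C$, (2.4) gives

$$\|x_{n+1}-y_n\|\le\lambda_n\|u_n-y_n\|\le Kr/n.$$

This proves (4).

Next, we show that $\omega\in F$. Put $z=P_C(\omega-\lambda A\omega)$. By (4), $T_n\omega\to\omega$, which means that $\omega=\sum_k2^{-k}S_kz$. Hence $\|\omega-p\|\le\|z-p\|$. Inequality (1.2) then forces $A\omega=Ap$ and $z=\omega$, so $\omega\in VI(C,A)$. Since each $S_k$ is nonexpansive and fixes $p$,

$$0=\sum_k2^{-k}\langle\omega-S_k\omega,\omega-p\rangle\ge\tfrac12\sum_k2^{-k}\|\omega-S_k\omega\|^2.$$

Thus $\omega\in F$, and (1) is proved.

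Finally, for any $f\in F$,

$$\begin{aligned}\|x_{n+1}-f\|^2&\le(1-\lambda_n)\|x_n-f\|^2+\lambda_n\|u_n-f\|^2-\lambda_n(1-\lambda_n)\|y_n-u_n\|^2\\&=\|x_n-f\|^2-\lambda_n\big(2\langle u-\omega,f-\omega\rangle+o(1)\big).\end{aligned}$$

As $\sum\lambda_n=\infty$, we must have $\langle u-\omega,f-\omega\rangle\le0$. Therefore $\omega=P_Fu$, and (3) follows from the nonexpansiveness of $P_F$. $\square$

Assertion (2) is a quantitative form of pointwise convergence. By Chebyshev's inequality, the points of $\Omega$ at which the iterates make $m$ successive jumps of size at least $\delta$ form a set of measure at most

$$\frac{K_q\,r^2}{\varepsilon\,\delta^2m^{2/q}}.$$

The mappings enter this bound only through $r$.

The same anchor works in Haugazeau's construction. This gives a pointwise counterpart of the weak-to-strong principle of Bauschke and Combettes [4].

**Theorem 2.4.** *Let $F\subset H$ be nonempty, closed and convex. Let $x_1\in H$, $r=\operatorname{dist}(x_1,F)$ and $0<\varepsilon\le1/8$. At step $n$, choose any closed convex set $C_n\supset F$, possibly depending on $x_1,\dots,x_n$. With $u_n$ given by (2.1)–(2.2), define*

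$$Q_n=\{z\in H:\langle u_{n-1}-x_n,z-x_n\rangle\le0\},\qquad x_{n+1}=P_{C_n\cap Q_n}u_n.\tag{2.10}$$

*Then $\{x_n\}$ converges strongly and almost everywhere to some $\omega\in H$, and*

$$\sum_n\|x_{n+1}-x_n\|^2\le24r^2,\qquad\|V_q\|\le K_q\,r/\sqrt\varepsilon\quad(q>2).$$

*If $\omega\in F$, then $\|\omega-P_Fx_1\|\le K\sqrt\varepsilon\,r$.*

*Proof.* We have $Q_1=H$. If $F\subset Q_n$, then $x_{n+1}$ is well defined and (1.1) gives $F\subset Q_{n+1}$. For $p=P_Fx_1$, it follows that $\|x_{n+1}-p\|\le\|u_n-p\|$, so (2.3) holds.

Since $x_{n+1}\in Q_n$, every term of $M_N$ is nonpositive. Lemma 2.2 applies with $G\le24r^2$ and gives the convergence and both estimates.

Let $u=\lim u_n$. Passing to the limit in the inclusion $F\subset Q_n$ gives $\langle u-\omega,f-\omega\rangle\le0$ for all $f\in F$. If $\omega\in F$, then $\omega=P_Fu$, and (2.4) gives the last assertion. $\square$

## 3. Applications

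We apply these theorems to monotone mappings without a Lipschitz condition, to the problems considered in [3], and to linear equations.

**3.1. Continuous monotone mappings.** Step $n$ of (2.7) evaluates $S_1,\dots,S_n$. The next scheme evaluates only one of them per step, in an arbitrary order. In exchange, it projects onto the intersection of $C$ with three half-spaces.

**Theorem 3.1.** *Let $A:C\to H$ be monotone and norm continuous, and let $\{S_k\}$ be a sequence of nonexpansive mappings from $C$ into $H$. Assume that $F=\bigcap_kFix(S_k)\cap VI(C,A)\ne\emptyset$. Let $k(n)$ take every positive integer value infinitely often. Run (2.10) from $x_1\in C$, with $0<\varepsilon\le1/8$ and*

$$y_n=P_C\big(x_n-n^{-1/2}Ax_n\big),$$

$$C_n=\{z\in C:\ \|S_{k(n)}x_n-z\|\le\|x_n-z\|,\ \ \langle Ay_n,z-y_n\rangle\le0\}.$$

*Then assertions (1)–(3) of Theorem 2.3 hold.*

*Proof.* The set $F$ is closed and convex, and $F\subset C_n$ by nonexpansiveness and monotonicity. By Theorem 2.4, it suffices to show that the limit $\omega\in C$ belongs to $F$.

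From $x_{n+1}\in C_n$ we get $\|S_{k(n)}x_n-x_n\|\le2\|d_n\|\to0$. Passing to the limit along the indices with $k(n)=k$ gives $S_k\omega=\omega$.

By continuity, $Ax_n\to A\omega$, $y_n\to\omega$ and $Ay_n\to A\omega$. Put $g_n=\sqrt n\,(x_n-y_n)$. By (1.1),

$$\langle Ax_n-g_n,z-y_n\rangle\ge0,\qquad z\in C.\tag{3.1}$$

Taking $z=x_n$ and using $\langle Ay_n,x_{n+1}-y_n\rangle\le0$, we obtain

$$\|g_n\|^2\le\langle Ax_n,g_n\rangle\le\|Ax_n-Ay_n\|\,\|g_n\|+\sqrt n\,\|Ay_n\|\,\|d_n\|.$$

Since $\sum\|d_n\|^2<\infty$, we have $\liminf\sqrt n\,\|d_n\|=0$. Thus $g_n\to0$ along a subsequence, and (3.1) gives $\omega\in VI(C,A)$. $\square$

**3.2. Equilibrium problems, maximal monotone operators and strict pseudocontractions.** Each of the following sets is the fixed point set of a nonexpansive self-mapping of $C$.

(a) The set of $x\in C$ with $\Phi(x,y)+\langle Bx,y-x\rangle\ge0$ for all $y\in C$. Here $B:C\to H$ is $\tau$-inverse strongly monotone. The bifunction $\Phi:C\times C\to\mathbb R$ vanishes on the diagonal, satisfies $\Phi(x,y)+\Phi(y,x)\le0$, is upper hemicontinuous in $x$, and is convex and lower semicontinuous in $y$. By [8], each $x\in H$ determines a unique $Jx\in C$ such that

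$$\tau\Phi(Jx,y)+\langle y-Jx,Jx-x\rangle\ge0,\qquad y\in C,$$

and $J$ is nonexpansive. The required mapping is $J(I-\tau B)$.

(b) The zero set of a maximal monotone operator $\mathcal M$ with domain in $C$. The required mapping is $(I+\mathcal M)^{-1}$.

(c) The fixed point set of a $\kappa$-strictly pseudocontractive mapping $S:C\to C$, where $0\le\kappa<1$. The required mapping is $\kappa I+(1-\kappa)S$.

**Corollary 3.2.** *Suppose that countably many sets of types (a)–(c) have nonempty intersection $F$. Let $\{S_k\}$ list the associated mappings, with repetitions if necessary. Then (2.7), with $A=0$ and the parameters of Theorem 2.3, converges strongly and almost everywhere to a point of $F$, and assertions (2)–(4) of that theorem hold.*

**3.3. Linear equations.** Let $U$ be a nonzero injective bounded linear operator from $H$ into a Hilbert space, and let $b=Uf$. The mapping $Ax=U^*(Ux-b)$ is $\|U\|^{-2}$-inverse strongly monotone, and its only zero is $f$. Take $C=H$, $S_k=I$ and $\beta=1$ in Theorem 2.3.

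**Corollary 3.3.** *For $0<\lambda<2\|U\|^{-2}$, $0<\varepsilon\le1/8$ and any $x_1\in H$, the sequence*

$$x_{n+1}=\frac n{n+4}\big(x_n-\lambda U^*(Ux_n-b)\big)+\frac4{n+4}u_n$$

*converges to $f$ strongly and almost everywhere.*

No smoothness of $f$ and no closed range assumption on $U$ is needed.

## 4. Counterexamples

In this section $H=L^2[0,1]$, with real values. We first show that (1.3) itself does not have the property proved in Theorem 2.3.

**Example 4.1.** Fix any parameters $\alpha_n,\lambda_n$ admissible in (1.3), and take $C=H$, $A=0$ and $x_1=0$. Let $f=\sum c_ke_k$ be the sum in $H$ of the series in Lemma 1.1. For numbers $\eta_k\in(0,1)$ to be chosen, let every $S_n$ equal

$$Sx=\sum_k\big[(1-\eta_k)\langle x,e_k\rangle+\eta_kc_k\big]e_k.$$

This affine nonexpansive mapping has the unique fixed point $f$. The iterates (1.3) are $x_n=\sum_km_n(\eta_k)c_ke_k$, where $m_1=0$ and

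$$1-m_{n+1}(\eta)=(1-\alpha_n\eta)\big(1-m_n(\eta)\big)+\alpha_n\lambda_n(1-\eta)m_n(\eta).$$

Each $m_n$ is a polynomial mapping $[0,1]$ into itself, with $m_n(0)=0$. Moreover, $m_n(\eta)\to1$ for $0<\eta\le1$. We can therefore choose $\eta_1,n_1,\eta_2,n_2,\dots$ in turn, with $n_l$ increasing, so that

$$1-m_{n_l}(\eta_k)\le2^{-l}\quad(k\le l),\qquad m_{n_l}(\eta_k)\le2^{-l}\quad(k>l).$$

Then $\|x_{n_l}-\sum_{k\le l}c_ke_k\|\le2^{-l}\|f\|$, so these differences tend to zero almost everywhere. Hence (1.3) diverges almost everywhere. For the same mapping, (2.7) converges to $f$ almost everywhere.

We now consider arbitrary methods. At step $n$, a *deterministic method* chooses a point $\xi_n\in H$, receives $T\xi_n$, and produces an output $x_n\in H$. Both choices may be arbitrary functions of the answers received so far. Let $\mathcal N$ be the class of nonexpansive mappings $T:H\to H$ with a fixed point.

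A *table* $\mathcal T$ is a finite set of pairs $(\xi,\zeta)\in H\times H$ such that $\|\zeta-\zeta'\|<\|\xi-\xi'\|$ for any two distinct pairs. Put

$$O(\mathcal T)=\{z:\|\zeta-z\|<\|\xi-z\|\ \text{ for all }(\xi,\zeta)\in\mathcal T\}.$$

This set is open and convex. A *position* $(\mathcal T,B)$ consists of a table and a polytope $B\subset O(\mathcal T)$, that is, the convex hull of a nonempty finite subset of $O(\mathcal T)$.

**Lemma 4.2.** *Let $(\mathcal T,B)$ be a position and $\eta>0$.*

1. *For each $\xi\in H$ there is a position $(\mathcal T',B+w)$ with $\mathcal T'\supset\mathcal T$ and $\|w\|<\eta$, such that $\xi$ is a first entry of $\mathcal T'$.*
2. *For each unit vector $e$ there is a position $(\mathcal T',B)$ with $\mathcal T'\supset\mathcal T$, such that every fixed point $z$ of every nonexpansive extension of $\mathcal T'$ satisfies $\langle z,e\rangle\ge\min_{b\in B}\langle b,e\rangle-\eta$.*

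*Proof.* (1) We may assume that $\xi$ is not a first entry of $\mathcal T$. Since $B$ is compact and has empty interior, there is $w$ with $\|w\|<\eta$, $B+w\subset O(\mathcal T)$ and $\xi\notin B+w$. Let $(\xi_i,\zeta_i)$ list the pairs of $\mathcal T$ together with the pairs $(z,z)$ for the vertices $z$ of $B+w$. Let $\zeta$ minimize

$$g(y)=\max_i\big(\|y-\zeta_i\|^2-\|\xi-\xi_i\|^2\big).$$

The optimality condition gives $\zeta=\sum\theta_i\zeta_i$, with convex weights supported on the indices attaining the maximum. Hence

$$g(\zeta)=\frac12\sum_{i,l}\theta_i\theta_l\big(\|\zeta_i-\zeta_l\|^2-\|\xi_i-\xi_l\|^2\big)-\Big\|\xi-\sum_i\theta_i\xi_i\Big\|^2.$$

The double sum is nonpositive. It vanishes only if the weights are supported on a single pair of $\mathcal T$, or only on vertices. In both cases $\xi\ne\sum\theta_i\xi_i$. Thus $g(\zeta)<0$, and we can add $(\xi,\zeta)$ to the table.

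(2) Let $b$ minimize $\langle\cdot,e\rangle$ on $B$. Choose $0<\eta'<\eta$ with $\xi=b-\eta'e\in O(\mathcal T)$. For sufficiently small $\eta''\in(0,\eta')$, adding $(\xi,\xi+\eta''e)$ to $\mathcal T$ produces a table. The new pair defines the open half-space $\langle z-\xi,e\rangle>\eta''/2$, which contains $B$. Every fixed point of a nonexpansive extension lies in the closure of this half-space. $\square$

**Theorem 4.3.** *Consider a deterministic method on $L^2[0,1]$.*

1. *If its outputs converge in measure to $P_{Fix(T)}0$ for every $T\in\mathcal N$, then they diverge almost everywhere for some $T\in\mathcal N$. In particular, no such method converges almost everywhere to the minimum norm fixed point for every $T\in\mathcal N$.*
2. *If its outputs converge weakly to a fixed point for every $T\in\mathcal N$, and $1\le q<2$, then $\|V_q\|$ is unbounded over the mappings $T\in\mathcal N$ with $\operatorname{dist}(0,Fix(T))\le2$.*

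*Proof.* Both parts use the following observation. Suppose that the answers given so far are recorded in a position $(\mathcal T,B)$. Answer all later queries by Lemma 4.2(1), using translations whose norms have sum less than $\eta$. The polytopes converge to some $B+w_\infty$ with $\|w_\infty\|<\eta$.

The union of the tables, together with the identity on $B+w_\infty$, is nonexpansive. By Lemma 1.2 it extends to some $T\in\mathcal N$. On this $T$, the method produces exactly the observed outputs, so they converge as assumed. We may therefore interrupt the process after finitely many steps, when the output is as close to its limit as we require. We are then at a position $(\mathcal T',B+w)$ with $\|w\|<\eta$.

(1) Given a position $(\mathcal T,B)$, let $b=P_B0$. If $b\ne0$, first apply Lemma 4.2(2) with $e=b/\|b\|$. For the mapping $T$ constructed above, $z^*=P_{Fix(T)}0$ satisfies

$$\|z^*\|\le\|b\|+\eta,\qquad\langle z^*,b\rangle\ge\|b\|(\|b\|-\eta).$$

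Hence $\|z^*-b\|^2\le4\eta\|b\|+\eta^2$. We have shown:

$(*)$ From any position $(\mathcal T,B)$, finitely many answers force a new output arbitrarily close in measure to $P_B0$, while translating $B$ arbitrarily little.

Next, for every $\eta>0$ there are pairwise orthogonal functions $\varphi_1,\dots,\varphi_N$ whose partial sums $\Sigma_k$, with $\Sigma_0=0$, satisfy

$$\|\Sigma_N\|<\eta,\qquad\max_k|\Sigma_k|\ge1\ \text{ outside a set of measure less than }\eta.\tag{4.1}$$

Indeed, for the series in Lemma 1.1 there is $\kappa>0$ such that, outside a set of measure less than $\eta/2$, every tail has a partial sum of modulus greater than $\kappa$. Take a tail of norm less than $\kappa\eta$, truncate it sufficiently late, and divide by $\kappa$.

We proceed in stages $i=1,2,\dots$, beginning with the position $(\emptyset,\{0\})$. Suppose that stage $i$ starts at $(\mathcal T,\{z_i\})$. Choose $\eta\le2^{-i}$ so that the ball of radius $\eta$ about $z_i$ lies in $O(\mathcal T)$, and take functions as in (4.1). Multiplying them all by a function $\sigma$ from Lemma 1.3, we may also assume that $\langle z_i,\varphi_k\rangle=0$ for all $k$. The polytopes

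$$B_k=z_i+\operatorname{conv}\{\Sigma_k,\dots,\Sigma_N\},\qquad0\le k\le N,$$

decrease, lie in $O(\mathcal T)$, and satisfy $P_{B_k}0=z_i+\Sigma_k$.

Apply $(*)$ successively to $B_0,\dots,B_N$, each shifted by the translation accumulated so far. A shift by $w$ changes the point of minimum norm by at most $2\|w\|$. Keeping the translations small enough, we obtain $N+1$ outputs which, outside a common set of measure at most $2^{-i}$, lie within $1/4$ of $z_i+\Sigma_0,\dots,z_i+\Sigma_N$, respectively. By (4.1), the outputs of stage $i$ oscillate by at least $1/2$ outside a set of measure at most $2^{1-i}$. The stage ends at a position $(\mathcal T',\{z_{i+1}\})$ with $\|z_{i+1}-z_i\|\le2^{1-i}$.

Let $z_\infty=\lim z_i$. The union of all the tables, together with $(z_\infty,z_\infty)$, extends to some $T\in\mathcal N$. By the Borel–Cantelli lemma, the outputs for this $T$ diverge almost everywhere.

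(2) Let $e_1,\dots,e_N$ be Rademacher functions and put $\theta=N^{-1/2}$. Start with the empty table and the cube

$$B=\Big\{\sum_{k=1}^Nt_ke_k:|t_k|\le\theta\Big\}.$$

Throughout the construction, keep the sum of the norms of all translations below $\theta/8$. Let $x_{n_0}$ be the first output.

Given $x_{n_{k-1}}$, choose a sign $\sigma_k$ with $\langle x_{n_{k-1}},\sigma_ke_k\rangle\le0$. Replace the current polytope by its face $t_k=\sigma_k\theta$, and apply Lemma 4.2(2) with $e=\sigma_ke_k$ and $\eta=\theta/8$. Every fixed point $z$ of a nonexpansive extension then satisfies $\langle z,\sigma_ke_k\rangle\ge3\theta/4$. The initial observation gives a later output with $\langle x_{n_k},\sigma_ke_k\rangle>\theta/2$. Since $|e_k|=1$,

$$\int_0^1|x_{n_k}-x_{n_{k-1}}|\ge\theta/2.$$

After $N$ rounds, continue answering indefinitely. This produces $T\in\mathcal N$ with $\operatorname{dist}(0,Fix(T))\le2$. By Hölder's inequality,

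$$\|V_q\|\ge N^{1/q-1}\sum_{k=1}^N\int_0^1|x_{n_k}-x_{n_{k-1}}|\ge\tfrac12N^{1/q-1/2},$$

which is unbounded as $N\to\infty$. $\square$

Thus assertion (3) of Theorem 2.3 cannot be replaced by $\omega=P_Fx_1$, and assertion (2) cannot be extended to $q<2$, whichever deterministic method is used. We have not decided whether some method satisfies the variation bound at $q=2$.
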